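\documentclass[10pt]{amsart}
\usepackage[a4paper, total={14.5cm, 24cm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[unicode]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\KR}{\mathcal{KR}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cplbc}{\Pi_{\rm bc}}

\begin{document}

\title[A second moment proof for the Knothe--Rosenblatt topology]
{A second moment proof that the Knothe--Rosenblatt distance metrizes the adapted weak topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

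\begin{abstract}
Beiglb\"ock, Pammer and Posch proved that the Knothe--Rosenblatt distance metrizes the adapted weak topology on $\cP_p(\R^N)$ for every $p\in\{0\}\cup[1,\infty)$. We give a one-page proof that uses only textbook measure theory. Conditional distribution functions, evaluated along the quantile processes, converge weakly in $L_2$. Bicausality makes their norms converge, so they converge strongly.

The argument also shows that adapted weak convergence amounts to weak convergence plus convergence of one real-valued functional, and it extends to the state space $\R^d$.

\medskip
\noindent{\it keywords: Knothe--Rosenblatt coupling, adapted Wasserstein distance, conditional distribution functions}
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $N\ge1$ is the number of time steps and $p\in\{0\}\cup[1,\infty)$. For $p\geq 1$, let $\cP_p(\R^N)$ be the set of probabilities with finite $p$-th moment and put $c_p(x)=\sum_k|x_k|^p$. By \emph{$p$-weak convergence} we mean weak convergence together with convergence of the integrals of $c_p$. For $p=0$ we admit all probabilities, use plain weak convergence, put $c_0(x)=|x|\wedge1$, and ignore $p$-th powers of distances. We abbreviate $x_{<k}=(x_1,\dots,x_{k-1})$.

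\subsection{Quantile processes}

For $\mu\in\cP_0(\R^N)$, let $K^\mu_k(x_{<k})$ be a regular conditional law of $x_k$ given $x_{<k}$; for $k=1$ this is the first marginal. Its distribution function is
\[
 F^\mu_{k,t}(x_{<k}):=K^\mu_k(x_{<k})\big((-\infty,t]\big),\qquad t\in\R .
\]
Let $\lambda$ be Lebesgue measure on $(0,1)$ and let $U_1,\dots,U_N$ be the coordinates on the probability space $((0,1)^N,\lambda^N)$.

\begin{definition}\label{def:Q}
The \emph{quantile process} $X=Q^\mu$ is defined recursively by
\[
 X_k:=\inf\{t\in\R: F^\mu_{k,t}(X_{<k})\ge U_k\},\qquad k=1,\dots,N.
\]
\end{definition}

In \cite{BPP} the same process is introduced through two axioms, see Lemma~\ref{lem:axioms}.

\subsection{The two distances and the main theorem}

A coupling $\pi(dx,dy)$ of $\mu$ and $\nu$ is \emph{bicausal}, written $\pi\in\cplbc(\mu,\nu)$, if for every $k$ the conditional law of $(x_k,y_k)$ given $(x_{<k},y_{<k})$ has a.s.\ the marginals $K^\mu_k(x_{<k})$ and $K^\nu_k(y_{<k})$.

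\begin{definition}
The \emph{Knothe--Rosenblatt distance} and the \emph{adapted Wasserstein distance} on $\cP_p(\R^N)$ are
\[
 \KR_p^p(\mu,\nu):=\E\big[c_p(Q^\mu-Q^\nu)\big],\qquad
 \AW_p^p(\mu,\nu):=\inf_{\pi\in\cplbc(\mu,\nu)}\int c_p(x-y)\,d\pi .
\]
The topology of $\AW_p$ is the \emph{$p$-adapted weak topology}.
\end{definition}

Other constructions of this topology are compared in \cite{BBBE,Pa}. Our purpose is to give a simpler proof of the following result.

\begin{theorem}[Beiglb\"ock--Pammer--Posch {\cite[Theorem 1.4]{BPP}}]\label{thm:main}
Let $p\in\{0\}\cup[1,\infty)$. Then $\KR_p$ is a metric on $\cP_p(\R^N)$, and its topology is the $p$-adapted weak topology.
\end{theorem}

\subsection{A second moment criterion}

We pass from $\AW_p$ to $\KR_p$ through the numbers
\[
 e_{k,t}(\mu):=\int F^\mu_{k,t}(x_{<k})^2\,\mu(dx),
\]
and prove Theorem~\ref{thm:main} in the following stronger form.

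\begin{theorem}\label{thm:criterion}
Let $p\in\{0\}\cup[1,\infty)$ and $\mu_n,\mu\in\cP_p(\R^N)$. The following are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\KR_p(\mu,\mu_n)\to0$.
\item $\AW_p(\mu,\mu_n)\to0$.
\item $\mu_n\to\mu$ $p$-weakly, and $e_{k,t}(\mu_n)\to e_{k,t}(\mu)$ for all $k\le N$ and Lebesgue-a.e.\ $t\in\R$.
\end{enumerate}
\end{theorem}

The idea is that the event $\{Q^\mu_k\le t\}$ is decided by comparing $U_k$ with one bounded real random variable, namely $F^\mu_{k,t}(Q^\mu_{<k})$. Once the first $k-1$ coordinates converge, the two halves of (iii) give weak convergence and convergence of norms for these variables. It remains to expand a square.

\begin{remark}
The numbers $e_{k,t}$ detect information that is lost in a weak limit. For instance, $\mu_n=\frac12(\delta_{(1/n,1)}+\delta_{(-1/n,-1)})$ tends weakly to $\mu=\frac12(\delta_{(0,1)}+\delta_{(0,-1)})$, but $e_{2,t}(\mu_n)=\frac12$ and $e_{2,t}(\mu)=\frac14$ for $|t|<1$.
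\end{remark}

\subsection{Literature}

The coupling $(Q^\mu,Q^\nu)$ goes back to Knothe \cite{Kn} and Rosenblatt \cite{Ro}. Two proofs of Theorem~\ref{thm:main} are given in \cite{BPP}; see also Posch's thesis \cite{Po}. The later articles \cite{AW,BPS} quote the theorem from \cite{BPP}.

The first proof in \cite{BPP} glues the Knothe--Rosenblatt coupling to an optimal bicausal one and uses the optimality of monotone couplings to compare kernels in Wasserstein distance. It controls the error by nesting Eder's moduli of continuity, which vanish at zero by \cite[Lemma 2.7]{Ed}. The case $p=0$ needs a separate reduction. The second proof combines a description of the adapted weak topology from \cite{Pa}, the continuity of gluing \cite[Theorem 4.1]{Ed}, and a lemma that turns convergence in law of graphs into convergence in probability.

We keep from \cite{BPP} the easy implication (i)$\Rightarrow$(ii) and the induction over time, but need none of the tools just listed. Our only approximation result is the density of continuous functions in $L_2$. On the other hand, the first proof in \cite{BPP} also gives a linear estimate for Lipschitz kernels \cite[Theorem 3.1]{BPP}, which our argument does not address.

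The individual devices below have precedents. That weak convergence and convergence of norms imply strong convergence is the Radon--Riesz property. Norms of conditional expectations serve as a convergence criterion for $\sigma$-algebras in Kud\=o \cite{Ku}; see also \cite{CMS}. For adapted topologies the closest idea is Pammer's \cite{Pa}: he takes limits in the space of filtered processes by a compactness theorem, and compares second moments to show that certain martingales are constant. Passing from continuous to measurable test functions when one marginal is fixed is standard, cf.\ \cite[Lemma 2.1]{BL}. For $N=2$, the numbers $e_{2,t}$ underlie the dependence coefficient of \cite{DSS,Ch}. Ansari and Wiesel \cite{AW} study the adapted continuity of such coefficients, which is close to our implication (ii)$\Rightarrow$(iii). They also express $\KR_1$ between copulas through conditional distribution functions. We have not seen the implication (iii)$\Rightarrow$(i) stated before.

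\subsection{Organisation of the paper}

Section~\ref{sec:prep} lists the textbook facts we use and checks the basic properties of $Q^\mu$. Section~\ref{sec:proof} proves Theorems~\ref{thm:main} and~\ref{thm:criterion}. The remaining parts are by-products: Section~\ref{sec:cons} draws two consequences from (iii), and the appendix treats the state space $\R^d$.

\section{Preparations}\label{sec:prep}

\subsection{Setting and standard facts}

The symbols $\Prob$ and $\E$ refer to $\lambda^N$. Functions of $x_{<1}$ are constants. We use three facts from measure theory.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If $\mu_n\to\mu$ weakly and $f$ is bounded, Borel and $\mu$-a.e.\ continuous, then $\int f\,d\mu_n\to\int f\,d\mu$.
\item\label{F2} $C_b(\R^m)$ is dense in $L_2(\rho)$ for every probability $\rho$ on $\R^m$.
\item\label{F3} Let $p\ge1$. If $X^n\to X$ in probability and $\E[c_p(X^n)]\to\E[c_p(X)]<\infty$, then $\E[c_p(X^n-X)]\to0$.
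\end{enumerate}
The last one is Fatou's lemma for $2^{p}(c_p(X^n)+c_p(X))-c_p(X^n-X)\ge0$.

\subsection{The quantile process}

Distribution functions are right-continuous, so $X=Q^\mu$ satisfies
\begin{equation}\label{eq:quantile}
 X_k\le t\quad\Longleftrightarrow\quad U_k\le F^\mu_{k,t}(X_{<k}).
\end{equation}

\begin{lemma}\label{lem:bicausal}
The law of $(Q^\mu,Q^\nu)$ belongs to $\cplbc(\mu,\nu)$. Hence $\KR_p$ is a metric and $\AW_p\le\KR_p$.
\end{lemma}

\begin{proof}
Let $X=Q^\mu$ and $Y=Q^\nu$. By \eqref{eq:quantile}, $(X_{<k},Y_{<k})$ is a Borel function of $U_{<k}$, and so is independent of $U_k$. Therefore $\Prob(X_k\le t\mid X_{<k},Y_{<k})=F^\mu_{k,t}(X_{<k})$, and likewise for $Y$. Thus $X\sim\mu$, $Y\sim\nu$, and the coupling is bicausal. In particular $\mu\mapsto Q^\mu$ is injective, and $\KR_p$ is the pull-back of the metric of $L_p$.
\end{proof}

Since $Q^\mu\sim\mu$, other versions of the kernels change $Q^\mu$ only on a null set.

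The next lemma is not used later. It only confirms that Definition~\ref{def:Q} agrees with \cite[Definition 1.1]{BPP}. There, a quantile process is a Borel map $Q\colon(0,1)^N\to\R^N$ such that $Q_k$ depends only on $u_1,\dots,u_k$, is nondecreasing in $u_k$, and satisfies
\begin{equation}\label{eq:con}
 Q_k(u)=Q_k(u')\ \Longrightarrow\ Q(u)=Q(u')\qquad\text{whenever $u,u'$ differ only in coordinate $k$.}
\end{equation}

\begin{lemma}[cf.\ {\cite[Lemma 2.1]{BPP}}]\label{lem:axioms}
Up to null sets, $Q^\mu$ is the only such map with law $\mu$.
\end{lemma}

\begin{proof}
The recursion shows that $Q^\mu$ has these properties. Let $Q$ be any such map. For $x\in\R^N$ define recursively
\[
 q_k^x:=Q_k(h_{<k}(x),\cdot\,),\qquad h_k(x):=\tfrac12\big(\lambda(q_k^x<x_k)+\lambda(q_k^x\le x_k)\big),
\]
replacing the values $0$ and $1$ of $h_k$ by $\frac12$. Then $h_k$ is a Borel function of $x_1,\dots,x_k$. If the interval $\{q_k^x=x_k\}$ is nonempty, then $h_k(x)$ is its midpoint and belongs to it. So for $x=Q(u)$, \eqref{eq:con} lets us replace $u_1,u_2,\dots$ one after another by $h_1(x),h_2(x),\dots$ without changing the value of $Q$. Hence $X=Q(U)$ satisfies $X_k=q_k^X(U_k)$. Here $q^X_k$ depends only on $X_{<k}$, which is independent of $U_k$. Thus for $\mu$-a.e.\ $x$ the nondecreasing function $q^x_k$ pushes $\lambda$ to $K^\mu_k(x_{<k})$, and is a.e.\ equal to the quantile function of this measure. So $X$ a.s.\ obeys the recursion of Definition~\ref{def:Q}.
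\end{proof}

\section{Second moments identify the two topologies}\label{sec:proof}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:bicausal} and the equivalence of (i) and (ii), since metric topologies are determined by their convergent sequences. Note that $\mu(x_k=t)=0$ for all but countably many $t$.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
(i)$\Rightarrow$(ii) is contained in Lemma~\ref{lem:bicausal}.

\smallskip
(ii)$\Rightarrow$(iii). Choose $\pi_n\in\cplbc(\mu,\mu_n)$ with $\int c_p(x-y)\,d\pi_n\to0$. This gives weak convergence and, for $p\geq1$, convergence of the $p$-th moments by Minkowski's inequality. Fix $k$ and $t$ with $\mu(x_k=t)=0$. By bicausality,
\[
 F^\mu_{k,t}(x_{<k})-F^{\mu_n}_{k,t}(y_{<k})
 =\E_{\pi_n}\big[\one_{\{x_k\le t\}}-\one_{\{y_k\le t\}}\,\big|\,x_{<k},y_{<k}\big].
\]
Since $|a^2-b^2|\le2|a-b|$ on $[0,1]$, it follows that
\begin{equation}\label{eq:norms}
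 |e_{k,t}(\mu)-e_{k,t}(\mu_n)|\le2\int\big|\one_{\{x_k\le t\}}-\one_{\{y_k\le t\}}\big|\,d\pi_n .
\end{equation}
For every $\delta>0$ the integral is at most $\mu(|x_k-t|\le\delta)+\pi_n(|x_k-y_k|>\delta)$. Let $n\to\infty$ and then $\delta\to0$.

\smallskip
(iii)$\Rightarrow$(i). Put $X^n=Q^{\mu_n}$ and $X=Q^\mu$. It suffices to show that $X^n\to X$ in probability: for $p=0$ this is (i), and for $p\ge1$ we then apply \ref{F3}. We argue by induction and assume that $X^n_{<k}\to X_{<k}$ in probability, which is vacuous for $k=1$.

Fix $t$ with $\mu(x_k=t)=0$ and $e_{k,t}(\mu_n)\to e_{k,t}(\mu)$. Almost every $t$ qualifies. Consider the $[0,1]$-valued random variables
\[
 A_n:=F^{\mu_n}_{k,t}(X^n_{<k}),\qquad A:=F^\mu_{k,t}(X_{<k}).
\]
For $g\in C_b(\R^{k-1})$, the induction hypothesis and \ref{F1} give
\begin{equation}\label{eq:weak}
\begin{aligned}
 \E[A_n\,g(X_{<k})]&=\E[A_n\,g(X^n_{<k})]+o(1)=\int\one_{\{x_k\le t\}}\,g(x_{<k})\,d\mu_n+o(1)\\
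 &\longrightarrow\int\one_{\{x_k\le t\}}\,g(x_{<k})\,d\mu=\E[A\,g(X_{<k})].
\end{aligned}
\end{equation}
As $|A_n-A|\le1$, we get $\limsup_n|\E[(A_n-A)A]|\le\E|A-g(X_{<k})|$. By \ref{F2} the right side can be made arbitrarily small, because $A$ is a bounded Borel function of $X_{<k}$. Therefore
\begin{equation}\label{eq:square}
 \E[(A_n-A)^2]=e_{k,t}(\mu_n)-e_{k,t}(\mu)-2\,\E[(A_n-A)A]\longrightarrow0 .
\end{equation}
By \eqref{eq:quantile}, and since $U_k$ is uniform and independent of $(A_n,A)$,
\[
 \E\big|\one_{\{X^n_k\le t\}}-\one_{\{X_k\le t\}}\big|
 =\E\big|\one_{\{U_k\le A_n\}}-\one_{\{U_k\le A\}}\big|=\E|A_n-A|\longrightarrow0 .
\]
This holds for almost every $t$, so Fubini's theorem and dominated convergence yield
\[
 \E\big|\arctan X^n_k-\arctan X_k\big|
 =\int_\R\E\big|\one_{\{X^n_k\le t\}}-\one_{\{X_k\le t\}}\big|\,\frac{dt}{1+t^2}\longrightarrow0 .
\]
Hence $X^n_k\to X_k$ in probability, which completes the induction.
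\end{proof}

\section{Consequences of the second moment criterion}\label{sec:cons}

Both results of this section rest on the formula
\begin{equation}\label{eq:sup}
 e_{k,t}(\nu)=\sup_{g\in C(\R^{k-1};[0,1])}\int\Big(2g(x_{<k})\one_{\{x_k\le t\}}-g(x_{<k})^2\Big)\,\nu(dx).
\end{equation}
It follows from \ref{F2} and truncation, since the integral equals $e_{k,t}(\nu)-\int(F^\nu_{k,t}-g)^2\,d\nu$.

First, the family $(e_{k,t})$ can be replaced by the single bounded functional
\[
 \mathcal E(\mu):=\sum_{k=1}^N\int_\R e_{k,t}(\mu)\,\gamma(dt),\qquad\gamma(dt):=\frac{dt}{1+t^2}.
\]

\begin{corollary}
Let $\mu_n,\mu\in\cP_p(\R^N)$. Then $\mu_n\to\mu$ in the $p$-adapted weak topology if and only if $\mu_n\to\mu$ $p$-weakly and $\mathcal E(\mu_n)\to\mathcal E(\mu)$.
\end{corollary}

\begin{proof}
Necessity follows from (iii) by dominated convergence. For sufficiency put $d_{n,k}(t)=e_{k,t}(\mu_n)-e_{k,t}(\mu)$. By \eqref{eq:sup} and \ref{F1}, $\liminf_nd_{n,k}(t)\ge0$ whenever $\mu(x_k=t)=0$. So the negative parts of the $d_{n,k}$ tend to $0$ in $L_1(\gamma)$. Since $\sum_k\int d_{n,k}\,d\gamma\to0$, the positive parts do as well. Hence every subsequence of $(\mu_n)$ has a further subsequence that satisfies (iii).
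\end{proof}

Second, we recover a result proved for absolutely continuous measures in \cite[Theorem 2.2]{BKM} and in general in \cite[Corollary 3.2]{BPP}.

\begin{corollary}
If $\mu_n\to\mu$ in total variation, then $Q^{\mu_n}\to Q^\mu$ in probability.
\end{corollary}

\begin{proof}
The integrands in \eqref{eq:sup} take values in $[-1,1]$. Thus $|e_{k,t}(\mu_n)-e_{k,t}(\mu)|\le|\mu_n-\mu|(\R^N)$, and (iii) holds with $p=0$.
\end{proof}

\appendix

\section{The same argument in several dimensions}

Now let each coordinate $x_k$ lie in $\R^d$, and let $U_1,\dots,U_N$ be independent and uniform on $(0,1)^d$. In place of quantile functions, take a Borel map $S\colon\cP_p(\R^d)\times(0,1)^d\to\R^d$ such that
\begin{enumerate}[label=(\alph*)]
\item $S(\rho,\cdot)$ pushes $\lambda^d$ to $\rho$;
\item $S(\rho_n,\cdot)\to S(\rho,\cdot)$ in $\lambda^d$-measure whenever $\rho_n\to\rho$ $p$-weakly.
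\end{enumerate}
Choose kernels with values in $\cP_p(\R^d)$, set $Q^\mu_k:=S(K^\mu_k(Q^\mu_{<k}),U_k)$, and define $\KR_p$ as before.

For $p>1$ one may take for $S(\rho,\cdot)$ the $p$-Wasserstein optimal map from $\lambda^d$ to $\rho$. The optimal plan is unique and induced by a map \cite{GM}, and (b) is then the stability of optimal maps \cite[Corollary 5.23]{Vi}. Limits of averages over dyadic cubes give a jointly Borel version. For this choice, the next result is the equivalence in \cite[Theorem 1.10]{BPP}, for which the second proof in \cite{BPP} was devised.

\begin{theorem}
For $\mu_n,\mu\in\cP_p((\R^d)^N)$, the conditions $\KR_p(\mu,\mu_n)\to0$ and $\AW_p(\mu,\mu_n)\to0$ are equivalent.
\end{theorem}

\begin{proof}
By (a) and the independence of the $U_k$, we have $\AW_p\le\KR_p$ as in Lemma~\ref{lem:bicausal}. Conversely, let $\AW_p(\mu,\mu_n)\to0$, put $X^n=Q^{\mu_n}$ and $X=Q^\mu$, and assume that $X^n_{<k}\to X_{<k}$ in probability. Consider the random measures $\rho_n=K^{\mu_n}_k(X^n_{<k})$ and $\rho=K^\mu_k(X_{<k})$.

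In \eqref{eq:norms}--\eqref{eq:square}, replace the indicator of $(-\infty,t]$ by a Lipschitz function $\varphi\colon\R^d\to[0,1]$. Then $A_n=\int\varphi\,d\rho_n$ and $A=\int\varphi\,d\rho$, and their second moments take the place of the $e_{k,t}$. The right side of \eqref{eq:norms} tends to $0$ because $\varphi$ is bounded and Lipschitz. So \eqref{eq:square} gives $\int\varphi\,d\rho_n\to\int\varphi\,d\rho$ in $L_2$, and by scaling this holds for all bounded Lipschitz $\varphi$.

If $p\ge1$, then also $\int|z|^p\,d\rho_n\to\int|z|^p\,d\rho$ in $L_1$. Indeed, $|z|^p\wedge M$ is bounded and Lipschitz, and the expected truncation error is $\int(|x_k|^p-M)^+\,d\mu_n$. By $p$-weak convergence this error tends to $0$ as $M\to\infty$, uniformly in $n$, and so does the error for $\mu$.

Countably many bounded Lipschitz functions determine weak convergence. Hence every subsequence has a further subsequence along which $\rho_n\to\rho$ $p$-weakly almost surely. Since $U_k$ is independent of these measures, (b) and Fubini's theorem give $X^n_k=S(\rho_n,U_k)\to S(\rho,U_k)=X_k$ in probability along it. So the whole sequence converges in probability. Induction over $k$ and, for $p\ge1$, \ref{F3} finish the proof.
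\end{proof}

\end{document}
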